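# The Number of Steps Needed for Adaptive Energy Allocation in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many steps of feedback are needed to obtain the benefit of unlimited adaptivity when $M$ parameters of a linear Gaussian model are estimated under an energy constraint. A step is a batch of waveforms. We first show that any strategy with a strict energy budget can be reproduced exactly in $N$ steps with $2+1.45M/N$ times that budget.

We then prove two converse results for large $M$, in the model where only the amplitudes of $M$ parallel channels are controlled. Both bound the energy that $N$ steps need to come within a prescribed constant factor of the fully adaptive minimax mean-squared error (MSE). For each $N\le M/\log^4M$, there is a convex parameter set on which the energy must grow by a factor of order at least $M/(N\log^4M)$. This settles the worst-case trade-off on convex sets up to logarithms. Our main result concerns symmetric convex sets. For each fixed $\epsilon>0$ and each $N\le M^{1-2\epsilon}$, there is such a set on which the energy must grow by at least $M^{-\epsilon}\sqrt{M/N}$. Hence $M^{1-o(1)}$ steps can be necessary even on a symmetric convex set, and this exponent is optimal.

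## 1 Introduction

An adaptive sensor spends two resources. One is energy. The other is feedback, since the transmitter must wait for a measurement before it can redesign the next one. Rangarajan, Raich and Hero [1] compared two-step and $N$-step energy allocation in a linear Gaussian model. For allocation rules that involve the unknown parameter, they reported gains of 1.67 dB with two steps and more than 5 dB with fifty. Their comparison raises a general question. How many steps does an implementable strategy need, and how much energy is lost when fewer are available?

One might expect that a few steps always suffice, because the familiar adaptive strategies first locate a signal and then measure it. This seems especially plausible for symmetric convex parameter sets. A long strategy typically follows a chain of clues hidden in the parameter. A symmetric convex set contains half the difference of any two of its points, and the clues that the two points share cancel in that difference.

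We show that this expectation is false. Even on symmetric convex sets, the required number of steps can be almost linear in the number of parameters. We also show that a linear number always suffices.

### 1.1 Related Work - Adaptive Sensing

For sparse vectors, adaptivity improves the minimax MSE by at most a logarithmic factor [2], and distilled sensing obtains its gains in a doubly logarithmic number of steps [3]. On symmetric convex sets with exact measurements, deterministic adaptation improves the worst-case error by at most a factor of two, while randomized adaptation can gain more [4]. Polynomial gains for block-structured problems appear in [5, 6], where the strategy finds a block and then concentrates on it.

The closest lower bounds on the number of steps count measurements instead of energy, and concern non-convex classes. Price and Woodruff [7] show that stable sparse recovery in $N$ rounds needs $\Omega(N\log^{1/N}M)$ measurements. Kacham and Woodruff [8] prove an almost logarithmic lower bound on the number of rounds for low-rank matrix recovery. We know of no earlier polynomial lower bound on the number of steps for estimation over a symmetric convex set.

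### 1.2 Related Work - Limited Adaptivity in Computation

Our upper bound combines the determinant-doubling rule of [9] with D-optimal design [10] and the splitting of Gaussian observations.

Our lower bounds use pointer chasing [11]. Canonne and Gur [12] combined pointer chasing with locally decodable codes to separate rounds in property testing, and we borrow that combination. We also use the local list decoder of Sudan, Trevisan and Vadhan [13], a weak form of tree codes [14], soft covering [15], and a coupling of the type studied in [16]. We prove the versions needed here. The new part is a construction that remains sequentially decodable under all signed convex combinations of its vertices.

Section 2 states the problem, and Section 3 gives the upper bound. Section 4 reduces energy allocation to a query problem. Sections 5 and 6 give the lower bounds for convex and symmetric convex sets. Section 7 discusses applications. The longer proofs are in the appendices.

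## 2 Problem Statement

All vectors are real, $\log$ has base two, and $[b]=\{1,\dots,b\}$. The parameter $\theta$ lies in a known compact set $\Theta\subset\mathbb R^M$. A waveform $x\in\mathbb R^T$ has energy $\|x\|^2$ and returns

$$y=H(x)\theta+\mathbf n,\qquad \mathbf n\sim\mathcal N(0,I),\tag{1}$$

where $H(\cdot)$ is known and linear, and the noises are independent.

A *step* sends a finite batch of waveforms. An $N$-step strategy chooses each batch from the earlier observations and a random seed, without knowing $\theta$. Its *record* consists of the seed, the waveforms and the observations. The estimate $\hat\theta$ is any function of the record.

The *strict* energy constraint is $\sum\|x\|^2\le E_0$. The *average* constraint is $\mathrm E_\theta\sum\|x\|^2\le E_0$ for all $\theta\in\Theta$. Define

$$\mathrm{MSE}^{(N)}(E_0)=\inf\ \sup_{\theta\in\Theta}\mathrm E_\theta\|\hat\theta-\theta\|^2,\qquad \mathrm{MSE}^{(\infty)}(E_0)=\inf_N\mathrm{MSE}^{(N)}(E_0),$$

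where the first infimum is over $N$-step strategies satisfying the average constraint.

### 2.1 Amplitude model

The *amplitude model* has $T=M$ and $H(x)=\mathrm{diag}(x)$, so that $y_j=x_j\theta_j+\mathbf n_j$. The only decision is how much energy each channel receives. By sufficiency, a batch is equivalent to one waveform. Both lower bounds are proved in this model.

## 3 Design of an N-step Procedure from an Arbitrary Strategy

**Theorem 3.1.** *Consider any model (1), any $N\ge1$, and any strategy $\mathcal S$ with strict energy budget $E_0$. There is an $N$-step strategy with strict budget $(2+1.45M/N)E_0$ that generates a sample with exactly the law of the record of $\mathcal S$, for every $\theta\in\mathbb R^M$.*

*Proof.* Write $J(x)=H(x)^TH(x)$. The sums $\sum J(x)$ over batches of energy at most $E_0$ form a compact convex set $\mathcal J$. Restrict attention to the span of their ranges, and let $J_0\in\mathcal J$ maximize the determinant. First-order optimality gives

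$$\mathrm{tr}(J_0^{-1}J)\le M\qquad\text{for all }J\in\mathcal J.\tag{2}$$

We run $\mathcal S$ one waveform at a time. We keep in stock a statistic $z$ whose law, given the simulated record, is $\mathcal N(\Lambda\theta,\Lambda)$. Sending a real batch adds its information matrix to $\Lambda$.

If $J(x)\preceq\Lambda$, we can serve the waveform $x$ from stock. Indeed, for independent $y\sim\mathcal N(H(x)\theta,I)$ and $z'\sim\mathcal N((\Lambda-J(x))\theta,\Lambda-J(x))$, the sum $H(x)^Ty+z'$ is sufficient and has the law of $z$. So we can draw $(y,z')$ given $z$ without knowing $\theta$. We give $y$ to $\mathcal S$ and keep $z'$.

Put $\gamma=M/(N\ln2)$ and $D_t=\gamma J_0+\sum_{i\le t}J(x_i)$. The first step buys the stock $D_0$. Suppose that the latest purchase left the stock $D_\tau$ at time $\tau$. Serving the waveforms up to time $t$ leaves $2D_\tau-D_t$. At the first $t$ for which this matrix is not positive semidefinite, we spend one step sending $\sqrt2x_{\tau+1},\dots,\sqrt2x_t$. After $x_t$ is served, the stock is $D_t$.

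At each refill, $D_t\succeq D_\tau$ and $D_t\not\preceq2D_\tau$, so $\det D_t>2\det D_\tau$. By (2), $\det D_t/\det D_0\le e^{M/\gamma}=2^N$ at all times. There are therefore at most $N-1$ refills. The total energy is at most $(\gamma+2)E_0$. □

**Corollary 3.2.** *There is a universal $C$ such that, for every model (1), every compact convex $\Theta$ and every $N\ge1$,*

$$\mathrm{MSE}^{(N)}\big(C(1+M/N)\log(2M)\,E_0\big)\le3\,\mathrm{MSE}^{(\infty)}(E_0).$$

*Proof.* Let $\mathcal S$ have average energy at most $E_0$ and worst-case MSE $\delta^2$. Abort it before it would exceed energy $2E_0$. It finishes with probability at least $1/2$, so its MSE given that it finishes is at most $2\delta^2$. Simulate $\lceil\log(32M^2)\rceil$ independent copies in parallel, and use the lowest-numbered copy that finishes.

If none finishes, use an independent measurement with information $J_0$ and least squares constrained to $\Theta$. With $\|v\|_0^2=v^TJ_0v$, this estimate has $\mathrm E\|\hat\theta-\theta\|_0^2\le M$.

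Let $\theta,\theta'\in\Theta$ satisfy $\|\theta-\theta'\|_0^2\le1/M$. By (2), the two laws of the record of $\mathcal S$ have Kullback–Leibler divergence at most $1/2$. Le Cam's two-point bound gives $\|\theta-\theta'\|^2\le16\delta^2$. By convexity, every pair in $\Theta$ then satisfies

$$\|\theta-\theta'\|^2\le16\delta^2(1+M\|\theta-\theta'\|_0^2).$$

The fallback thus has MSE at most $32M^2\delta^2$, and it is used with probability at most $1/(32M^2)$. □

## 4 Reduction of Energy Allocation to Queries

A strategy can spread weak measurements over all channels, so its posterior is difficult to describe. The following lemma replaces these measurements by a limited number of exact queries.

Fix amplitudes $a_j>0$. Given $S\subset[M]$, let $\theta_j=0$ for $j\notin S$. For $j\in S$, let $\theta_j=a_j$ in the *unsigned case*, and let $\theta_j=\pm a_j$ with independent fair signs in the *signed case*. A *query* asks whether $j\in S$.

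**Lemma 4.1.** *In either case, for every $N$-step strategy in the amplitude model, there is a randomized procedure that makes $N$ rounds of queries and whose output has the law of the record, for every $S$. Fix $S$. Let $e_j$ be the mean energy on channel $j$, and let $\pi_j$ be the probability that $j$ is queried.*

*(a) In the unsigned case, $\pi_j\le3a_j\sqrt{e_j}$.*

*(b) In the signed case, $\pi_j\le a_j^2e_j/2$. Moreover, the mutual information between $\theta$ and the record is at most $3\sum_{j\in S}\pi_j$ nats.*

The proof is in Appendix 9.

## 5 Convex Parameter Sets

**Theorem 5.1.** *For every $A\ge1$ there is $c_A>0$ with the following property. For all large $M$ and all $1\le N\le M/\log^4M$, there are a convex polytope $\Theta\subset\mathbb R^M$ and $E_0>0$ such that, in the amplitude model,*

$$\mathrm{MSE}^{(N)}\Big(\frac{c_AM}{N\log^4M}E_0\Big)\ge A\cdot\mathrm{MSE}^{(\infty)}(E_0)>0.$$

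Thus Corollary 3.2 is sharp up to logarithmic factors. The vertices of $\Theta$ are the paths of a randomly labelled binary tree, so a point of $\Theta$ is a flow on the tree. A sequential strategy follows the large parts of the flow from the root. The proof is in Appendix 10.

## 6 Symmetric Convex Parameter Sets

### 6.1 Main result

The flow construction depends on positivity. In the difference of two paths, the common prefix disappears and the remainder cannot be followed from the root. A different construction gives the following result.

**Theorem 6.1.** *Fix $A\ge1$ and $0<\epsilon<1/2$. For all large $M$ and all $1\le N\le M^{1-2\epsilon}$, there is a convex polytope $\Theta=-\Theta\subset\mathbb R^M$ such that, in the amplitude model,*

$$\mathrm{MSE}^{(N)}\big(M^{-\epsilon}\sqrt{M/N}\big)\ge A\cdot\mathrm{MSE}^{(\infty)}(1)>0.$$

In particular, for small $\epsilon$, a strategy with $M^{1-4\epsilon}$ steps can fall short even when given $M^\epsilon$ times the energy. By Corollary 3.2, $M$ steps with $O(\log M)$ times the energy always come within a factor of three.

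### 6.2 Construction

The construction has three parts.

- A long walk through a table forces many steps. The table is stored in a locally decodable code, so it can be read even when most of the stored symbols have cancelled.
- Every vertex has its own random signs. These prevent other vertices from cancelling it everywhere. The signs carry more information than a strategy with few steps can collect.
- The end of the walk unlocks a ladder of hidden supports with increasing amplitudes. The last support is strong enough to be measured completely.

Fix $\eta\in(0,1)$ and an integer $d\ge0$. Let $\lambda$ be a large power of two. Let $\gamma$ and $N$ be nonnegative integer powers of $\lambda$ with $\gamma N=\lambda^d$. Asymptotic notation refers to $\lambda\to\infty$ with $d,\eta$ fixed, and $\tilde O$ hides powers of $\log\lambda$. Put

$$m=d+7,\qquad L=mN+2,\qquad b=\gamma\lambda^3,\qquad Q=\lceil1536/\eta^3\rceil,$$

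and fix a power of two $\kappa\ge4m$.

**Table and walk.** Let $F$ be a field of characteristic two with $\lambda\log\lambda\le|F|<2\lambda\log\lambda$, and put $n=|F|^m$. Fix $G\subset F$ with $|G|=\lambda$.

A *table* is a map $\Phi:G^m\to F$. Let $P_\Phi:F^m\to F$ be its interpolating polynomial of degree less than $\lambda$ in each variable. Each value $P_\Phi(p)$ is linear in $\Phi$.

Partition $G^m$ into *entries* of $\kappa$ points, so that each entry holds a value in $F^\kappa$. A fixed address map $h$, chosen in Lemma 12.1, sends strings over $F^\kappa$ to entries. The *walk* is $v_1,\dots,v_L$, where $v_t$ is the value held in the entry $h(v_1,\dots,v_{t-1})$.

**Keys.** Identify $F^m$ with the field of $n$ elements. The key $K_1$ is the constant polynomial given by the first $m$ symbols of $v_L$. For $2\le k\le m$, the key $K_k$ is an arbitrary univariate polynomial over this field of degree less than $\lambda^{k-1}$.

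Fix a map $\mathrm{loc}:F^m\to[b]$ whose fibers have equal size. Fix also a code $\mathrm{enc}$ from polynomials of degree less than $\lambda^{m-1}$ to $[Q]^{F^m}$, in which distinct words agree in at most $2n/Q$ positions. A random code has this property with probability $1-o(1)$, since there are $e^{o(n)}$ words.

**Supports.** The channels are arranged in levels $0,\dots,m$. Each level has one *cell* for each $p\in F^m$. A cell has channels indexed by $F$ at level $0$, and by $[b]\times[Q]$ at the other levels. For $w=(\Phi,K_2,\dots,K_m)$, the support $S(w)$ contains one channel in each cell, as in Table 1.

| Level | Channel of $S(w)$ in cell $p$ | Squared amplitude $a_k^2$ |
|---|---|---|
| $0$ | $P_\Phi(p)$ | $N\lambda^4$ |
| $1\le k<m$ | $(\mathrm{loc}(K_k(p)),\ \mathrm{enc}(K_{k+1})_p)$ | $\lambda^{k+1}$ |
| $m$ | $(\mathrm{loc}(K_m(p)),\ 1)$ | $\lambda^{m+1}$ |

*Table 1: The support and its amplitudes.*

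For large $\lambda$, the number of channels is

$$n|F|+mnbQ\le\gamma^2N\lambda^{11}.\tag{3}$$

**Vertices.** For each $w$ and each $1\le r\le2^{\lambda^m}$, draw a vector $\theta_{w,r}$ supported on $S(w)$, with these amplitudes and independent fair signs. Every such vector has squared norm $R^2=n\sum_ka_k^2$. With probability $1-o(1)$, the following hold.

- **(S1)** The level-$k$ parts of any two differently indexed vertices have inner product at most $\eta na_k^2/4$ in absolute value.
- **(S2)** For every $w$ and every half-space, the fraction of the $\theta_{w,r}$ lying in it is within $2^{-\lambda^m/4}$ of its probability under independent fair signs on $S(w)$.

Both follow from Hoeffding's inequality and a union bound. For (S1), there are $\exp(O(\lambda^m\log\lambda))=e^{o(n)}$ vertices. For (S2), half-spaces cut out $2^{O(n^2)}$ subsets of the sign cube, and each fails with probability at most $2\exp(-2^{\lambda^m/2})$.

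Fix signs with these properties, and let $\Theta=\mathrm{conv}\{\pm\theta_{w,r}\}$.

### 6.3 Performance

**Proposition 6.2.** *For large $\lambda$, a strategy with strict energy budget $1$ has MSE at most $2\eta R^2$ throughout $\Theta$.*

**Proposition 6.3.** *For large $\lambda$, $\mathrm{MSE}^{(N)}(\gamma)\ge R^2/5$.*

These are proved in Appendices 11 and 12.

*Proof of Theorem 6.1.* Take $\eta=1/(10A)$, and let $\lambda$ be the largest power of two not exceeding $M^{\epsilon/7}$. Round $N$ up to a power $N'$ of $\lambda$. Let $\gamma$ be the largest power of $\lambda$ with $\gamma^2N'\lambda^{11}\le M$. Then $\gamma\ge1$ and

$$\gamma\ge\lambda^{-7}\sqrt{M/N}\ge M^{-\epsilon}\sqrt{M/N}.$$

For large $M$, the exponent $d$ is at most $8/\epsilon$. Apply both propositions with $N'$, and pad the channels counted in (3) with zeros. The MSE is positive by the two-point bound, since $\Theta$ contains a segment. □

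## 7 Applications

### 7.1 MIMO Channel Estimation

The proof of Theorem 3.1 also works with the $T\times T$ matrices $D_t=(\gamma E_0/T)I+\sum_{i\le t}x_ix_i^T$, where $\gamma=T/(N\ln2)$. The reason is that information is a monotone linear function of $\sum x_ix_i^T$. So $M$ may be replaced by $\min(M,T)$.

For a real channel with $T$ transmit antennas, $T$ feedback steps and $3.45$ times the strict budget therefore reproduce any adaptive training scheme. This holds for any number of receive antennas.

### 7.2 Inverse Scattering Problem

The scattering model in [1] has $H(x)=\mathbf A\,\mathrm{diag}(\mathbf A^Tx)$. For a real orthogonal $\mathbf A$, it is equivalent to the amplitude model. Theorem 6.1 then shows that convexity and symmetry of the class of scenes do not by themselves justify a probing scheme with few steps.

## 8 Conclusions

Up to logarithms, the worst-case energy penalty for using only $N$ steps on a convex set is $1+M/N$. On symmetric convex sets, the worst-case number of steps needed to avoid a polynomial penalty is still $M^{1-o(1)}$.

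We do not determine the exact penalty on symmetric sets for a given $N$. Our lower bounds use specially constructed polytopes that depend on $N$, and they are proved for amplitude control only.

## 9 Appendix: Proof of Lemma 4.1

Given $S$, the coordinates of $\theta$ are independent. It therefore suffices to build, for each channel, an independent causal simulator that is correct for every sequence of amplitudes $x_1,x_2,\dots$. We drop the channel index and put $t_i=\sum_{s\le i}x_s^2$.

**Simulator.** Let $p_i$ and $q_i$ be the densities of $(y_1,\dots,y_i)$ when the channel is outside and inside $S$, respectively. Define

$$\ell_i=a^2t_i/2\quad\text{(signed)},\qquad \ell_i=\max_{0\le s\le i}\ln(p_s/q_s)\quad\text{(unsigned)},$$

with $p_0=q_0=1$. In the signed case, $q_i/p_i=e^{-a^2t_i/2}\cosh(a\sum_{s\le i}x_sy_s)$. So in both cases $\ell_i$ is nondecreasing and $r_i:=p_ie^{-\ell_i}\le q_i$.

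Draw a standard exponential variable $V$. Output pure noise as long as $\ell_i\le V$. At the first step where the new noise sample would give $\ell_i>V$, query the channel.

If the channel is outside $S$, release that sample and continue with pure noise. If it is inside $S$, discard the sample. At this and each later step $i$, draw $y_i$ from its conditional law under the normalized density $q_i-r_i$.

The output is clearly correct outside $S$. Inside $S$, suppose that the first $i-1$ outputs have density $q_{i-1}$. On the event of no query through step $i$, the first $i$ outputs have density $r_i$. On the complement, the first $i-1$ outputs have density

$$q_{i-1}-\int r_i\,dy_i=\int(q_i-r_i)\,dy_i,$$

and our rule extends this to $q_i-r_i$. The total density is $q_i$, as required.

**Query probability.** Consider a shadow run in which this channel always outputs pure noise. Its final value $\ell_N^*$ is independent of $V$. The two runs agree up to the query, including the noise sample drawn at that step. Hence

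$$\pi=\mathrm E(1-e^{-\ell_N^*})=\mathrm E\min(V,\ell_N^*)\le\mathrm E\,\ell_\sigma^*,\tag{4}$$

where $\sigma$ is the step of the query, or $N$ if there is none. In the signed case, this gives $\pi\le a^2e/2$.

In the unsigned case, $\ell^*_\sigma\le a\max_{i\le\sigma}|\sum_{s\le i}x_s\mathbf n_s|+a^2t_\sigma/2$. Doob's inequality gives

$$\pi\le\min(1,\,2a\sqrt e+a^2e/2)\le3a\sqrt e.$$

**Information.** In the signed case, the signs are independent given the record. The sign of this channel has posterior mean $\tanh(aB)$, where $B=\sum x_sy_s$. Its contribution to the mutual information is at most

$$\mathrm E\tanh^2(aB)\le\pi+\mathrm E[a^2B^2;\text{ no query}].$$

On the event of no query, $B$ equals the noise martingale stopped before the query step. This stopping rule is predictable given $V$. The stopped martingale has quadratic variation at most $2\min(V,\ell_N^*)/a^2$. By (4), the last expectation is at most $2\pi$. □

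## 10 Appendix: Proof of Theorem 5.1

Put $\eta=1/(48A)$, $\ell=\lceil4/\eta\rceil$, $L=2\lceil40N\log M\rceil$ and $b=\lfloor M/L\rfloor$. Note that $b\to\infty$. Give each non-root node $\nu$ of the binary tree of depth $L$ an independent uniform label $h(\nu)\in[b]$. For $z\in\{0,1\}^L$, let $\theta_z\in\mathbb R^{L\times b}$ be the indicator of $\{(t,h(z_{\le t})):t\le L\}$. Let $\Theta=\mathrm{conv}\{\theta_z\}$, padded with zeros to dimension $M$.

### 10.1 Properties of the labels

With probability $1-o(1)$, the following three properties hold.

**(H1)** Any two paths have equal labels at no more than $\eta L$ depths after they separate.

The failure probability is at most $8^Lb^{-\eta L}$.

**(H2)** For any choice of $\ell$ allowed labels at each depth, fewer than $4\ell L$ non-root nodes can be reached from the root through allowed labels.

There are at most $b^{\ell L}$ choices of labels and at most $4^{4\ell L+1}$ rooted subtrees with that many non-root nodes. Each subtree is allowed with probability $(\ell/b)^{4\ell L}$, so a union bound applies.

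**(H3)** Let $C_1,\dots,C_L\subset[b]$, and let $z$ be uniform among the $Z>0$ paths whose labels lie in these sets. Call a node *light* if $z$ visits it with probability at most $M^{-4}$. Whenever $|C_t|\ge b/2$,

$$\mathrm P\big(z_{\le t}\text{ is light and }h(z_{\le t})=j\big)\le9/b\qquad\text{for all }j.$$

To prove this, let $W(\nu)$ count the paths through a depth-$t$ node $\nu$ that satisfy the constraints at all depths other than $t$. These counts do not depend on the labels at depth $t$. For an integer $0\le u\le2^L$, let $X_j$ be the sum of $W(\nu)$ over depth-$t$ nodes with $W(\nu)\le u$ and $h(\nu)=j$. Given the other labels, all $X_j$ have the same mean $\mu$. Chernoff's bound gives

$$\mu/2-uM^2\le X_j\le2\mu+uM^2$$

except with probability $2e^{-M^2}$. A union bound makes this hold for all constraints, $t$, $j$ and $u$.

Take $u=\lfloor Z/M^4\rfloor$. Since $Z\ge\sum_{j\in C_t}X_j$, we have $\mu\le4Z/b+2uM^2$. Thus $X_j\le8Z/b+5Z/M^2\le9Z/b$, which proves (H3).

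### 10.2 The sequential strategy

Start by keeping the root. At each depth, measure the channels of the children of all kept nodes. Keep a child if its reading is at least $\eta/2$. Abort if $4\ell L$ non-root nodes have been kept. Estimate the channels of kept nodes by their readings and all others by zero, and project onto $\Theta$.

Energy $O_A(\log M)$ per channel makes all readings accurate to $\eta/4$ with probability $1-o(1)$. The strict budget is then $E_0=O_A(L\log M)$. The coordinates at each depth sum to one, so accurate readings keep at most $\ell$ labels per depth. By (H2), the strategy does not abort.

Write $\theta=\sum\alpha_z\theta_z$ as a convex combination. Every node of total weight at least $\eta$ is kept. The kept channels contribute at most $\eta L/4$ to the squared error. The other channels carry only nodes of weight below $\eta$. When their squared norm is expanded, identical nodes contribute at most $\eta L$, and distinct nodes contribute at most $\eta L$ by (H1). The squared diameter of $\Theta$ is at most $2L$, so $\mathrm{MSE}^{(\infty)}(E_0)\le3\eta L$.

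### 10.3 Strategies with N steps

Let $z$ be uniform, and let the strategy have average energy at most $E$. By Lemma 4.1(a), it can be simulated with at most $3\sqrt{LbE}$ queries on average. Whenever more than half the channels of a depth are queried, query them all. This at most doubles the count.

Fix the randomness of the procedure. Before each round, the posterior has the form in (H3), and each $C_t$ is a singleton or has size at least $b/2$. The new answers are determined by two kinds of data:

- The longest prefix of $z$ that is not light. It takes at most $M^5$ values.
- For each query $(t,j)$ with $|C_t|\ge b/2$, the indicator of the event in (H3). Each has entropy $O((\log b)/b)$.

The information in the record about $z$ is therefore at most

$$5N\log M+O\big(\sqrt{LbE}\,(\log b)/b\big)$$

bits. This is at most $L/8$ when $E=cLb/\log^2M$ for a small universal $c$.

By (H1), paths that differ in their first $L/2$ bits give vertices at squared distance at least $L/2$. An estimate with squared error below $L/8$ therefore identifies these bits. By Fano's inequality, this has probability at most $1/2$. Thus $\mathrm{MSE}^{(N)}(E)\ge L/16=3A\eta L$, while $E/E_0\ge c_AM/(N\log^4M)$. Positivity again follows from the two-point bound. □

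## 11 Appendix: Proof of Proposition 6.2

Write $\theta=\sum\alpha_{w,r}\theta_{w,r}$ with $\sum|\alpha_{w,r}|\le1$. Call a vertex *heavy* if its coefficient has magnitude at least $\eta$. There are at most $1/\eta$ heavy vertices. The strategy will list $\tilde O(1)$ candidates for $K_m$ that include the key of every heavy vertex with probability $1-o(1)$.

### 11.1 Visible cells

In each level-$k$ cell, $\theta$ has $\ell_1$ norm at most $a_k$. By (S1), the average of $|\theta_j|/a_k$ over the level-$k$ support of a heavy vertex is at least $3\eta/4$. So in at least an $\eta/2$ fraction of the cells, the channel of that vertex has $|\theta_j|\ge\eta a_k/4$. Call these cells *visible* for the vertex.

To *read* a level-$k$ channel, measure it once with energy $O(\log\lambda)/a_k^2$ and store the result. In the analysis, we draw all these noises in advance. With probability $1-o(1)$, every potential reading is accurate to $\eta a_k/16$. Fix noises with this property.

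A channel is *lit* if its reading has magnitude at least $\eta a_k/8$. In a visible cell, the channel of the heavy vertex is lit. No cell has more than $16/\eta$ lit channels.

We use the following Johnson bound. Suppose that each position has a list of at most $16/\eta$ symbols. Consider $J$ words that pairwise agree on at most an $\eta^3/512$ fraction of positions, each of which lies in the lists on at least an $\eta/4$ fraction. Cauchy–Schwarz gives

$$(J\eta/4)^2\le(16/\eta)(J+J^2\eta^3/512),\qquad\text{so}\qquad J\le512/\eta^3.\tag{5}$$

### 11.2 Following the walk

We decode level $0$ as in [13]. For a line in $F^m$, read all channels in its cells. List the polynomials of degree less than $m\lambda$ on the line whose values are lit at an $\eta/4$ fraction of its points or more. Since $m\lambda/|F|\to0$, the list has bounded size by (5).

An *anchor* is a pair $(p_0,u_0)\in F^m\times F$. Given an anchor, define $\tilde P(p)$ using the line through $p_0$ and $p$. If exactly one listed polynomial equals $u_0$ at $p_0$, return its value at $p$. Otherwise return zero.

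Fix a heavy vertex with polynomial $P=P_\Phi$. For independent uniform $p_0,p$, the points $p_0+t(p-p_0)$ are pairwise independent. By Chebyshev's inequality, the restriction of $P$ is listed with probability $1-o(1)$. Given the line, $p_0$ is uniform on it. So another listed polynomial agrees with $P$ at $p_0$ with probability $O(m\lambda/|F|)=o(1)$.

Hence, for all but an $o(1)$ fraction of $p_0$, the anchor $(p_0,P(p_0))$ gives $\tilde P=P$ at 99% of all points. Choose $\log\lambda$ random cells, and try every lit channel in them as an anchor. A constant fraction of cells is visible, so one of these anchors is good with probability $1-o(1)$.

A good anchor lets us compute $P$ at any prescribed point. Evaluate $\tilde P$ at the other points of a random line through it, and take the nearest polynomial of degree less than $m\lambda$. With probability at least $0.8$, at most a tenth of these values are wrong, and the answer is correct. A majority of $\log^2\lambda$ repetitions makes all the $\kappa L$ evaluations needed for the walk correct with probability $1-o(1)$.

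Following the walk for each anchor gives $O(\log\lambda)$ candidates for $K_1$. It takes $\tilde O(N\lambda^3)$ readings, and hence energy $\tilde O(1/\lambda)$.

### 11.3 Recovering the keys

Suppose that we have the candidates for $K_k$, where $k<m$. Sample $\lambda^k\log^2\lambda$ cells independently. There are $\exp(O(\lambda^k\log\lambda))$ possible keys $K_{k+1}$. By Hoeffding's inequality, with probability $1-o(1)$ their codewords pairwise agree on at most a $3/Q\le\eta^3/512$ fraction of the sample.

For each candidate $K_k$ and each sampled cell $p$, read the $Q$ channels at the location $\mathrm{loc}(K_k(p))$. Keep every key whose code symbol is lit in at least an $\eta/4$ fraction of the sample. By (5), each candidate has a bounded number of successors. By visibility, the successor belonging to a heavy vertex is kept with probability $1-o(1)$. The energy at this level is $\tilde O(\lambda^k)/a_k^2=\tilde O(1/\lambda)$.

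Throughout, discard any list that exceeds its stated bound. All the energy bounds then hold surely.

### 11.4 The estimate

Let $U$ be the union of the level-$m$ supports of the final candidates, so $|U|=\tilde O(n)$. Spread energy $1/2$ evenly over $U$. Estimate these channels by their rescaled measurements, and all others by zero.

The noise contributes $2|U|^2=o(n\lambda^{m+1})=o(R^2)$. The levels below $m$ also contribute $o(R^2)$. If all heavy keys were found, only non-heavy vertices contribute at level $m$ outside $U$. By (S1), their sum has squared norm at most $(\eta+\eta/4)R^2$. Otherwise the squared bias is at most $R^2$, and this has probability $o(1)$. For large $\lambda$, the MSE is at most $2\eta R^2$ and the energy is at most $1$. □

## 12 Appendix: Proof of Proposition 6.3

Put $B_k=\gamma a_k^2\sqrt\lambda$. Then $B_0=\lambda^{m-5/2}$, and $B_k/b=\lambda^{k-3/2}$ for $k\ge1$.

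### 12.1 The walk cannot be completed in N rounds

**Lemma 12.1.** *For large $\lambda$, there is an address map $h$ with the following property. Let $\Phi$ be uniform, and let a deterministic procedure learn at most $B_0$ values of $P_\Phi$ in $N$ rounds. Then further information can be revealed so that, with probability $1-O(1/\lambda)$, the value $v_L$ is uniform given everything known.*

*Proof.* For $D\subset F^m$, call an entry *fresh* if its value is uniform given $P_\Phi|_D$. By linearity, this depends only on $D$. Each entry that is not fresh supports a nonzero linear functional in the span of the evaluations at $D$. These functionals have disjoint supports, so there are at most $|D|$ such entries. If $|D|\le B_0+2\kappa L$, their fraction is at most $1/\lambda$.

A *situation* consists of a string $u$ of length at most $L-2$, a set $D$ with $|D|\le B_0+\kappa L$, and an affine map $v\mapsto\Phi_v$ from $F^\kappa$ to tables. There are at most $\exp(\lambda^{m+1})$ situations.

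For each $v$, continue the walk from the string $(u,v)$ in the table $\Phi_v$, adding each entry to $D$ after visiting it. Call $v$ *stuck* if at least $m$ steps remain and none of the next $m$ entries is fresh when reached. Call $v$ *exposed* if the entry at step $L$ is not fresh when reached.

Choose $h$ uniformly at random. Different values of $v$ use disjoint arguments of $h$, and each new address is uniform. So, independently across $v$, a value is stuck with probability at most $\lambda^{-m}$ and exposed with probability at most $1/\lambda$. There are at least $\lambda^{4m}$ values of $v$. By Hoeffding's inequality and a union bound, some $h$ makes the stuck fraction at most $2\lambda^{-m}$ and the exposed fraction at most $2/\lambda$ in every situation. Fix this $h$.

We reveal an initial part $u$ of the walk as the procedure runs. Everything known consists of adaptively chosen linear functionals, so the posterior of $\Phi$ is uniform on an affine space. We maintain the invariant that, after $i$ rounds, $u$ has length at most $mi$ and the next entry $h(u)$ is fresh. It holds initially.

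In the next round, let $D$ consist of the known points, the newly requested points and the entry $h(u)$. This entry was fresh, so the affine space splits into families $\{\Phi_v\}$ parametrized by its value $v$. Thus, except with probability $2\lambda^{-m}$, one of the following $m$ entries is fresh when reached. Reveal the walk up to, but not including, the first such entry. This restores the invariant.

After $N$ rounds, $u$ has length at most $L-2$. Apply the same splitting with no new requests, and reveal the walk through step $L-1$. The last entry is fresh except with probability $2/\lambda$. The total failure probability is at most $2N\lambda^{-m}+2/\lambda=O(1/\lambda)$. □

### 12.2 Independent signs

Take an $N$-step strategy of average energy at most $\gamma$, and abort it before it would exceed $20\gamma$. At each vertex, this changes the outcome with probability at most $1/20$.

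We first analyze an *ideal model*, in which $w$ is uniform and the signs on $S(w)$ are independent and fair.

**Lemma 12.2.** *In the ideal model, the mutual information between $\theta$ and the record, conditional on $w$, is $o(\lambda^m)$.*

*Proof.* Apply Lemma 4.1(b). It suffices to show that the expected number of queried channels in $S(w)$ is $o(\lambda^m)$.

The expected number of queries at level $k$ is at most $10\gamma a_k^2$. Stop the procedure before it would exceed $B_k$ queries at any level $k$. This happens with probability $O(\lambda^{-1/2})$. Fix the randomness of the procedure, and order its queries within each round.

A query in cell $p$ at level $k\ge1$ *touches* that cell if its location is $\mathrm{loc}(K_k(p))$. Any other query at these levels has a negative answer. We claim that, with probability $1-O(\lambda^{-1/2})$, fewer than $\lambda^{k-1}$ cells are touched at each level $k\ge1$.

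For $k=1$, fix $K_2,\dots,K_m$. Consider the run in which every level-$1$ query is answered negatively. It agrees with the true run until the first touch, and it learns about $\Phi$ only through at most $B_0$ values of $P_\Phi$. By Lemma 12.1, except with probability $O(1/\lambda)$, the location $\mathrm{loc}(K_1)$ is uniform given everything known. So a touch has probability at most $B_1/b+O(1/\lambda)=O(\lambda^{-1/2})$.

For $k\ge2$, put $s=\lambda^{k-1}$ and fix every component of $w$ except $K_k$. Consider the event that $s$ cells at level $k$ are touched while fewer than $s/\lambda$ cells at level $k-1$ have been. Up to that time, the run is determined by two kinds of data:

- The code symbols in the touched cells at level $k-1$, in order. There are at most $Q^s$ possibilities.
- The positions, among the level-$k$ queries, of the first touches of the $s$ cells. There are at most $(eB_k/s)^s$ possibilities.

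Each such description prescribes $\mathrm{loc}(K_k(p))$ at $s$ distinct points. Since $K_k$ is a uniform polynomial of degree less than $s$, this has probability $b^{-s}$. The event therefore has probability at most $(eQ/\sqrt\lambda)^s$. Summing over $k$ proves the claim.

Outside the exceptional events, at most $B_0+\sum_k\lambda^{k-1}=O(\lambda^{m-1})$ channels of $S(w)$ are queried. The exceptional events add $O(n/\sqrt\lambda)=o(\lambda^m)$ to the expectation. □

### 12.3 Return to the vertices

Fix $w$. Let $e^{\iota(\theta,\tau)}$ be the density of the record $\tau$ under $\theta$, relative to its law in the ideal model given $w$. Each $\theta_j^2$ is constant on the sign cube, so $\iota(\cdot,\tau)$ is affine there.

Put $\Gamma=\lambda^m/10$. In the ideal model, $\mathrm E\,\iota=o(\lambda^m)$ by Lemma 12.2. The negative part of $\iota$ has mean at most $\mathrm Ee^{-\iota}\le1$. Hence $\mathrm P_{\rm ideal}(\iota\le\Gamma)=1-o(1)$.

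Now draw $(w,r)$ uniformly and let $\theta=\theta_{w,r}$. The function $f(u)=e^u\mathbf 1\{u\le\Gamma\}$ has total variation $2e^\Gamma$. By (S2), for every $w$ and $\tau$, the average of $f(\iota(\theta_{w,r},\tau))$ over $r$ is within $2e^\Gamma2^{-\lambda^m/4}=o(1)$ of its average over all signs. Integrating against the ideal law of $(w,\tau)$ gives

$$\mathrm P(\iota\le\Gamma)=1-o(1).$$

By (S1), distinct vertices $\theta_{w,r}$ are more than $R$ apart. So at most one lies within $R/2$ of any estimate, and

$$\mathrm P\big(\iota\le\Gamma,\ \|\hat\theta-\theta\|\le R/2\big)\le e^\Gamma2^{-\lambda^m}=o(1).$$

Allowing for the abort, the original strategy has error greater than $R/2$ with probability at least $19/20-o(1)$. All these bounds are uniform over strategies. For large $\lambda$, its MSE at some vertex is therefore at least $R^2/5$. □
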